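\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\that}{\hat t}
\newcommand{\Phib}{\overline{\Phi}}

\title{Distribution-free asymptotics for the false discovery proportion}
\author{Claude}
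\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Benjamini--Hochberg (BH) procedure applied to conformal $p$-values controls the mean of the false discovery proportion (FDP) as soon as the null scores are exchangeable. The known central limit theorem for the FDP needs much more: a fixed score, i.i.d.\ novelties, smoothness and concavity. We show that exchangeability alone gives the limit law at most levels. The standardised FDP satisfies a Berry--Esseen inequality, integrated over the level, with a universal constant and an optimal rate. The novelties are arbitrary, the score may be learned from the test data, and the sample sizes are unrestricted. The same inequality holds for the classical BH procedure with independent uniform null $p$-values. At a prescribed level, we give a necessary and sufficient condition for asymptotic normality, and show that it can fail completely. We also prove that the limiting variance is minimax among all procedures that match BH to first order. Finally, we obtain FDP confidence bounds which are valid in finite samples at every level and have the Gaussian width at most levels.

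\medskip\noindent\emph{Keywords:} Benjamini--Hochberg procedure, Berry--Esseen inequality, conformal $p$-values, false discovery proportion, novelty detection.
\end{abstract}

\section{Introduction}

\subsection{Background}

In conformal novelty detection, $m$ test scores are ranked against $n$ calibration scores, and the BH procedure \cite{BH} is applied to the resulting $p$-values \cite{Bates,MR}. At level $\alpha$, the expected FDP is at most $\pi_0\alpha$, where $\pi_0=m_0/m$ is the proportion of nulls in the test sample. This guarantee asks nothing of the novelties, and it allows the score to be learned from the pooled data \cite{Marandon}.

A user runs the procedure once, and so needs to know how far the realised FDP can be from $\pi_0\alpha$. Gazin \cite{Gazin} studied this question, and its analogue for prediction sets, as $n$ and $m$ grow. For prediction sets, the false coverage proportion has a Brownian bridge limit under exchangeability alone. For novelty detection, the FDP has a Gaussian limit, but in a specific model. The score is fixed, the novelties are i.i.d.\ and form a positive fraction of the test sample, their limiting $p$-value distribution function is smooth and strictly concave, and $\alpha$ exceeds a critical value. These are assumptions of the kind that conformal inference is meant to avoid.

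\subsection{Aim and contributions}

We ask whether the FDP has a distribution-free limit law. Let $\that_\alpha$ be the BH threshold, let $\tau=nm_0/(n+m_0)$, and put
\begin{equation}\label{eq:Z}
K_\alpha=\tau\,\that_\alpha,\qquad
Z_\alpha=\sqrt{\frac{K_\alpha}{1-\that_\alpha}}\left(\frac{\FDP_\alpha}{\pi_0\alpha}-1\right).
\end{equation}
This is the standardisation behind the confidence bound of \cite[Corollary 4.3]{Gazin}. The quantity $K_\alpha$ is the effective sample size. It equals the number of discoveries multiplied by $\pi_0\alpha\, n/(n+m_0)$. Under the assumption used to control the mean, we prove the following.

\begin{enumerate}
\item There is a universal constant $C$ such that, for all $k>0$ and $z\in\R$,
\[
\int_0^{1/2}\big|\P(Z_\alpha\ge z,\,K_\alpha\ge k)-\Phib(z)\,\P(K_\alpha\ge k)\big|\,\frac{d\alpha}{\alpha}\le \frac{C}{\sqrt k},
\]
where $\Phib=1-\Phi$ is the Gaussian tail (Theorem~\ref{th:main}). In every model, the FDP is thus nearly Gaussian outside a small set of levels, provided that there are many discoveries. The rate is optimal (Proposition~\ref{prop:sharp}). The result extends to the classical BH procedure (Corollary~\ref{cor:indep}).

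\item At a prescribed level, $Z_\alpha$ is always asymptotically at least as large as a standard Gaussian variable in the stochastic order. It converges to $\Nor(0,1)$ if and only if the number of discoveries is stable when the null scores are reshuffled (Theorem~\ref{th:fixed}). At any given level, there are models in which $Z_\alpha\to+\infty$ (Proposition~\ref{prop:sharp}), so the integral cannot be removed.

\item The variance is minimax. In a least favourable model, no procedure that matches BH to first order has an FDP more concentrated than that of BH, even around a data-dependent centre (Theorem~\ref{th:lower}).

\item Perturbing the level by a vanishing random amount makes the Gaussian confidence bound asymptotically exact, uniformly over all models (Corollary~\ref{cor:random}). Without any perturbation, there is a finite-sample bound, valid at every level, whose width is asymptotically the Gaussian one at most levels (Theorem~\ref{th:bound}).
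\end{enumerate}

The main tool is a comparison between a random and a deterministic crossing time, for a boundary with no regularity (Proposition~\ref{prop:cross}). Proofs are in Section~\ref{sec:proofs}, and standard facts on sampling without replacement are in Appendix~\ref{app}.

\subsection{Relation to previous work}

For independent $p$-values from a two-group model, central limit theorems for the FDP go back to \cite{GW,Neuvial}. The critical level was identified in \cite{Chi}, and \cite{RV} expresses the exact law of the FDP in terms of the alternative distribution. Dependent Gaussian statistics are treated in \cite{DR,KO}. The closest result to ours is \cite[Theorem 4.1]{Gazin}, where the variance in \eqref{eq:Z} was found. These central limit theorems all specify a model in which the BH threshold converges. In our setting the threshold need not converge, and the exceptional levels play the role of the critical level. To our knowledge, no limit law for the FDP was available without a model for the alternatives.

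Distribution-free information on the FDP of BH has so far come from confidence envelopes. See \cite{KR,MBR} for independent $p$-values and \cite{GBR,SJC} for conformal ones. Envelopes hold simultaneously over a range of thresholds. In exchange, they carry a constant factor in front of $\alpha$, an iterated logarithm, or the quantile of a supremum. We only consider the BH rejection set, and show that none of these costs is needed at most levels.

We use several known ideas. The description of conformal BH by a counting process appears in \cite{MR}. Comparing a random index with a deterministic one underlies the step-down FDP procedures of \cite{LR,GR}. The ``if'' part of Theorem~\ref{th:fixed}(ii) is Anscombe's argument \cite{Anscombe}. The proof of Proposition~\ref{prop:cross} squares a queueing recursion, as Kingman does in \cite{Kingman}. Random thresholds are used to stabilise algorithms in \cite{ILPS}. The construction in Theorem~\ref{th:bound} is an instance of locally simultaneous inference \cite{ZF}; our contribution there is the explicit localisation for BH and the proof that it is asymptotically free at most levels.

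\section{Preliminaries}

\subsection{Novelty detection setting}

We observe calibration scores $S_1,\dots,S_n$ and test scores $T_1,\dots,T_m$. An unknown set $\cH_0\subset\{1,\dots,m\}$ of size $m_0\ge1$ indexes the null test points. We call $S_1,\dots,S_n$ and $(T_i)_{i\in\cH_0}$ the \emph{null scores}, and the others the \emph{novelty scores}.

\begin{assumption}\label{as}
The null scores are exchangeable conditionally on the novelty scores. Almost surely, no null score is equal to another score.
\end{assumption}

Apart from ties between novelties, which play no role, this is the condition under which \cite{Marandon} proves $\E[\FDP_\alpha]\le\pi_0\alpha$. It covers any score trained symmetrically on the pooled calibration and test points, provided that the null points are exchangeable given the novelties and ties are broken at random.

The conformal $p$-values are $p_i^{(n)}=(1+\#\{l:S_l\ge T_i\})/(n+1)$. For $s\in[0,1]$, let
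\[
R(s)=\#\{i:p^{(n)}_i\le s\},\qquad V(s)=\#\{i\in\cH_0:p^{(n)}_i\le s\}.
\]
Levels always belong to $(0,1/2]$, which we equip with the measure $\nu(d\alpha)=d\alpha/\alpha$. The BH procedure rejects the $p$-values not exceeding
\[
\that_\alpha=\max\{s\in[0,1]:R(s)\ge ms/\alpha\}.
\]
Since $R$ is nondecreasing, the number of discoveries is $R_\alpha:=R(\that_\alpha)=m\that_\alpha/\alpha$. In particular, $\that_\alpha\le\alpha$. For any rejection set $\cR$ we write $\FDP(\cR)=|\cR\cap\cH_0|/(|\cR|\vee1)$, and $\FDP_\alpha$ is the FDP of the BH set.

\subsection{The null process and the environment}

When $\that_\alpha>0$, we have $Z_\alpha=\zeta(\that_\alpha)$, where
\begin{equation}\label{eq:zeta}
\zeta(s)=\sqrt{\tau}\;\frac{V(s)/m_0-s}{\sqrt{s(1-s)}} .
\end{equation}
The law of the process $V$ depends only on $(n,m_0)$ \cite{GBR}. The difficulty is that $\zeta$ is evaluated at a threshold which depends on $V$ and on the novelties.

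The \emph{environment} $\cE$ is the $\sigma$-field generated by the novelty scores and the unordered set of null scores. Given $\cE$, the null scores are split uniformly at random between the calibration and test samples. The process $V$ is a function of this split, so it is independent of $\cE$.

The letters $C$ and $c$ denote positive universal constants, which may change from line to line. In asymptotic statements, the whole model, and also the level, may vary along the sequence.

\section{Asymptotics for the false discovery proportion}

\subsection{Main results}

For $z\in\R$ and $k>0$, let
\[
d_\alpha(z,k)=\P(Z_\alpha\ge z,\,K_\alpha\ge k)-\Phib(z)\,\P(K_\alpha\ge k).
\]

\begin{theorem}\label{th:main}
Under Assumption~\ref{as}, for all $n$ and $m$, all $k>0$ and all $z\in\R$,
\[
\int_0^{1/2}|d_\alpha(z,k)|\,\frac{d\alpha}{\alpha}\le\frac{C}{\sqrt k}.
\]
The same bound holds almost surely when the probabilities are taken conditionally on $\cE$.
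\end{theorem}

Theorem~\ref{th:main} is proved in Section~\ref{sec:proofmain}. It applies to sparse and dense novelties and to every ratio $n/m$, hence to all three calibration regimes of \cite{Gazin}.

The mechanism is as follows. Reshuffling the null scores moves the threshold no more than multiplying the level by $1\pm O(K_\alpha^{-1/2})$ would. The threshold is monotone in the level, so there are few levels at which such a small change moves it much. At the other levels, the threshold is nearly determined by $\cE$, and it cannot select a large value of $\zeta$. The sharp rate needs the finer argument of Section~\ref{sec:cross}.

\begin{corollary}\label{cor:most}
Under Assumption~\ref{as}, for every $k\ge1$, we have $\sup_z|d_\alpha(z,k)|\le2k^{-1/6}$ for all $\alpha$ outside a set of $\nu$-measure at most $Ck^{-1/6}$.
\end{corollary}

The exceptional set depends on the model, but the bound on its size does not. Since the constants do not depend on $n$, we can also let the calibration sample become infinite.

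\begin{corollary}\label{cor:indep}
Consider $m$ $p$-values such that the $m_0$ null ones are i.i.d.\ uniform on $(0,1)$ and independent of the others. Then Theorem~\ref{th:main} (in its unconditional form) and Corollary~\ref{cor:most} hold for the BH procedure applied to these $p$-values, with $\tau=m_0$.
\end{corollary}

Both corollaries are proved in Section~\ref{sec:proofcor}.

\subsection{The case of a prescribed level}

The next result identifies the exceptional levels and the direction of the error at those levels.

\begin{theorem}\label{th:fixed}
Consider a sequence of models satisfying Assumption~\ref{as}, and of levels, such that $K_\alpha\to\infty$ in probability.
\begin{itemize}
\item[(i)] For every $z\in\R$, $\liminf\P(Z_\alpha\ge z)\ge\Phib(z)$.
\item[(ii)] $Z_\alpha$ converges in distribution to $\Nor(0,1)$ if and only if there are positive $\cE$-measurable variables $r$ such that $R_\alpha/r\to1$ in probability.
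\end{itemize}
\end{theorem}

Theorem~\ref{th:fixed} is proved in Section~\ref{sec:prooffixed}. By (i), the Gaussian \emph{lower} confidence bound on the FDP is asymptotically valid at every level. In the model of \cite[Theorem 4.1]{Gazin}, $R_\alpha/m$ tends to a positive constant, so (ii) recovers the Gaussian limit of the FDP found there, with centring $m_0\alpha/m$.

\begin{proposition}\label{prop:sharp}
\begin{itemize}
\item[(i)] For every $k\ge1$, there is a model satisfying Assumption~\ref{as} in which $\sup_z\int|d_\alpha(z,k)|\,\nu(d\alpha)\ge c/\sqrt k$.
\item[(ii)] For every $\alpha\in(0,1/2]$, there is a sequence of models satisfying Assumption~\ref{as} in which $K_\alpha\to\infty$ and $Z_\alpha\to+\infty$ in probability.
\end{itemize}
\end{proposition}

Proposition~\ref{prop:sharp} is proved in Section~\ref{sec:proofsharp}. In the models of (ii), which lie outside the assumptions of \cite{Gazin}, the coverage of the Gaussian upper bound tends to zero.

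\subsection{Optimality of the variance}

One may hope that another procedure, or a better use of the observed scores, would reduce the uncertainty on the FDP. In the worst case this is not possible. In the next statement, $\cH_0$ is uniformly distributed among the subsets of size $m_0$, and Assumption~\ref{as} holds given $\cH_0$.

\begin{theorem}\label{th:lower}
Fix $\alpha\in(0,1/2]$, $\pi\in(0,1)$ and $0<\theta<\alpha(1-\pi)/(1-\alpha\pi)$. Let $m\to\infty$, with $m_0/m\to\pi$ and $n/m\to\gamma\in(0,\infty)$. There is a sequence of models in which $\that_\alpha\to\theta$ in probability and the following holds. Let $\cR$ be any rejection set and $\hat f$ any real statistic, both computed from the scores, such that
\[
|\cR|/R_\alpha\to1\ \text{in probability},\qquad \FDP(\cR)\le\pi\alpha+o_P(1).
\]
Then, for every $x>0$,
\[
\limsup\;\P\Big(|\FDP(\cR)-\hat f|\le x\,\pi\alpha\sqrt{(1-\theta)/(\tau\theta)}\Big)\le2\Phi(x)-1 .
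\]
Equality holds for the BH set with $\hat f=\pi_0\alpha$.
\end{theorem}

Theorem~\ref{th:lower} is proved in Section~\ref{sec:prooflower}. The condition on $\theta$ says that the limiting power is strictly between $0$ and $1$. The pair $(\cR,\hat f)$ may be designed with full knowledge of the model.

\section{Applications to confidence bounds}

Let $z_\delta=\Phi^{-1}(1-\delta)$ for $\delta\in(0,1)$. When $\that_\alpha>0$, the inequality $Z_\alpha\ge z$ is equivalent to $\FDP_\alpha\ge B_\alpha(z)$, where
\[
B_\alpha(z)=\pi_0\alpha+z\,\alpha\sqrt{\pi_0\Big(\frac1m+\frac{\pi_0}{n}\Big)\frac{1-\that_\alpha}{\that_\alpha}} .
\]
The bound $B_\alpha(z_\delta)$ is that of \cite[Corollary 4.3]{Gazin}. A small random perturbation of the level makes it distribution-free.

\begin{corollary}\label{cor:random}
Let $\alpha\le1/2$ and $h>0$. Let $\log\tilde\alpha$ be uniform on $[\log\alpha-h,\log\alpha]$ and independent of the data. Under Assumption~\ref{as}, for all $\delta\in(0,1)$ and $k>0$,
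\[
\big|\P\big(\FDP_{\tilde\alpha}\ge B_{\tilde\alpha}(z_\delta),\,K_{\tilde\alpha}\ge k\big)-\delta\,\P(K_{\tilde\alpha}\ge k)\big|\le\frac{C}{h\sqrt k}.
\]
\end{corollary}

This follows from Theorem~\ref{th:main}, because the density of $\tilde\alpha$ with respect to $\nu$ is at most $1/h$. With $h=k^{-1/4}$, both the perturbation and the error vanish as $k\to\infty$. The expected FDP remains at most $\pi_0\alpha$. For $\delta\le1/2$ the bound increases with $\pi_0$, so an unknown $\pi_0$ can be replaced by $1$, or by any upper bound, at the price of being conservative.

One can also keep the level fixed and let the data indicate whether it is exceptional. Define
\begin{equation}\label{eq:eta}
\begin{gathered}
j(s)=V(s)+\lfloor(n+1)s\rfloor-1,\\
\eta_t=\inf\Big\{\eta\ge0:\ \frac{V(s)}{m_0s}\ \text{and}\ \frac{j(s)}{(n+m_0)s}\ \text{lie in }[e^{-\eta},e^{\eta}]\ \text{for all }s\in[t,1]\Big\},
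\end{gathered}
\end{equation}
with $\inf\emptyset=\infty$. Fix $t=k/\tau\in(0,1/2]$ and $0<\delta_0<\delta<1$. Let $\eta$ be the $(1-\delta_0)$-quantile of $\eta_t$, which we assume finite. For $t\le s\le s'\le1/2$, let $c(s,s')$ be the $(1-\delta+\delta_0)$-quantile of $\sup_{[s,s']}\zeta$. These quantiles involve only the known law of $V$. For $\alpha\le e^{-2\eta}/2$, set
\[
\hat c_\alpha=c\big(t\vee\that_{\alpha e^{-2\eta}},\ t\vee\that_{\alpha e^{2\eta}}\big).
\]

\begin{theorem}\label{th:bound}
\begin{itemize}
\item[(i)] Under Assumption~\ref{as}, for every $\alpha\le e^{-2\eta}/2$,
\[
\P\big(\FDP_\alpha>B_\alpha(\hat c_\alpha),\,K_\alpha\ge k\big)\le\delta .
\]
\item[(ii)] Fix $\delta$. Let $\tau\to\infty$ and $k/\log^2\tau\to\infty$, and take $\delta_0=k^{-1/2}\log\tau$. Then $\eta\to0$, and there is a deterministic sequence $\epsilon\to0$ such that, for every data set,
\[
\nu\big\{\alpha\le e^{-2\eta}/2:\ |\hat c_\alpha-z_\delta|>\epsilon\big\}\le\epsilon .
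\]
\end{itemize}
\end{theorem}

Theorem~\ref{th:bound} is proved in Section~\ref{sec:proofbound}. If $m_0$ is unknown, one fixes $t$ and takes the largest bound over the candidate values of $m_0$.

\section{Proofs}\label{sec:proofs}

In Sections~\ref{sec:path} to~\ref{sec:proofmain} we work conditionally on $\cE$, and call $\cE$-measurable quantities deterministic.

\subsection{BH as a crossing time}\label{sec:path}

Let $N=n+m_0$, $p=n/N$ and $q=m_0/N$, so that $\tau=Npq=nq$. Sort the null scores in decreasing order. Let $\xi_j=1$ if the $j$th one is a calibration score, and $\xi_j=0$ otherwise. Then $(\xi_1,\dots,\xi_N)$ is uniform among the binary strings with $n$ ones. Put
\[
\Gamma_j=\xi_1+\dots+\xi_j,\qquad U_j=pj-\Gamma_j,\qquad \sigma_j^2=pqj(1-j/N),\qquad Y_j=U_j/\sigma_j,
\]
where $Y_j$ is defined for $0<j<N$.

For $0\le j<N$, let $a_j$ be the number of novelty scores above the $(j+1)$th null score, and let $a_N=m-m_0$. This sequence is deterministic and nondecreasing. Conversely, every integer sequence $0\le a_0\le\dots\le a_N=m-m_0$ arises in some model: take fixed novelty scores, and let the null scores be a uniform permutation of $1,\dots,N$.

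Let $s\in[1/(n+1),1]$. A test point has a $p$-value at most $s$ exactly when fewer than $\lfloor(n+1)s\rfloor$ calibration scores exceed its score. The index $j(s)$ of \eqref{eq:eta} therefore satisfies
\[
j(s)=\max\{j:1+\Gamma_j\le(n+1)s\},\qquad V(s)=j(s)-\Gamma_{j(s)},\qquad R(s)=V(s)+a_{j(s)} .
\]
Moreover $\Gamma_{j(s)}=ns-\vartheta$ for some $\vartheta=\vartheta(s)\in[0,2]$. Substituting $j=(\Gamma_j+U_j)/p$ gives
\begin{equation}\label{eq:id}
\frac{j(s)}N-s=\frac{q\,(U_{j(s)}-\vartheta)}{\tau},\qquad \frac{V(s)}{m_0}-s=\frac{U_{j(s)}-q\vartheta}{\tau}.
\end{equation}

Let $b_j=1+j+a_j$ and $\beta_\alpha=\alpha(n+1)/(m+\alpha(n+1))$. When $\that_\alpha>0$,
\begin{equation}\label{eq:J}
j(\that_\alpha)=\max\{j:\ 1+\Gamma_j\le\beta_\alpha b_j\}.
\end{equation}
Indeed, the inequality in \eqref{eq:J} reads $j-\Gamma_j+a_j\ge ms/\alpha$ with $s=(1+\Gamma_j)/(n+1)$. It holds at $j(\that_\alpha)$. If it holds at $j$, then $R(s)\ge ms/\alpha$, so that $s\le\that_\alpha$ and $j\le j(\that_\alpha)$.

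\subsection{Stability of the threshold}

For $t\in(0,1/2]$, write
\[
\kappa=\tau t,\qquad j_0=\lceil Nt/2\rceil,\qquad \varepsilon_t=\max_{j\ge j_0}\frac{|U_j|}{pqj},\qquad \Omega_t=\{\varepsilon_t\le c_0\}.
\]
Here $c_0$ is a small universal constant. Below, $\kappa_0$ is a large one. Note that $nt=\kappa/q\ge\kappa$.

\begin{lemma}\label{lem:reg}
Assume $\kappa\ge\kappa_0$.
\begin{itemize}
\item[(a)] We have $\P(\Omega_t^c)\le C/\kappa$ and $\E(\eta_t\wedge1)^2\le C/\kappa$. On $\Omega_t$, $\eta_t\le1/10$ and $j(t)\ge j_0$.
\item[(b)] There is a universal $C_1$ such that, with $e_z=C_1(1+z^2)/\sqrt\kappa$, on $\Omega_t$ and for all $s\in[t,1/2]$ and $z\in\R$,
\[
\ind{Y_{j(s)}\ge z+e_z}\le\ind{\zeta(s)\ge z}\le\ind{Y_{j(s)}\ge z-e_z}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) The sequence $U_j/j$ is a reverse martingale, and $\Var(U_j)\le pqj$. Doob's inequality gives $\E\varepsilon_t^2\le4/(pqj_0)\le8/\kappa$, which bounds $\P(\Omega_t^c)$. On $\Omega_t$,
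\[
1+\Gamma_{j_0}\le1+(1+c_0)(nt/2+1)\le nt,
\]
so $j(t)\ge j_0$. Let $s\in[t,1]$ and $u=j(s)/N$. Then $|U_{j(s)}|\le\varepsilon_t\tau u$. By \eqref{eq:id}, both $|u-s|$ and $|V(s)/m_0-s|$ are at most $\varepsilon_tu+2s/\kappa$. Hence $\eta_t\le C(\varepsilon_t+1/\kappa)$ on $\Omega_t$, and (a) follows.

(b) Write $Y=Y_{j(s)}$. By \eqref{eq:zeta} and \eqref{eq:id},
\[
\zeta(s)=Y\sqrt{\frac{u(1-u)}{s(1-s)}}-\frac{q\vartheta}{\sqrt{\tau s(1-s)}} .
\]
The first square root differs from $1$ by at most $C|u/s-1|$. The proof of (a) gives $|u/s-1|\le C(c_0+1/\kappa_0)$, and \eqref{eq:id} gives $|u/s-1|\le C(1+|Y|)/\sqrt\kappa$. Thus
\begin{equation}\label{eq:zY}
|\zeta(s)-Y|\le \frac{C}{\sqrt\kappa}+|Y|\min\Big\{\frac12,\ \frac{C(1+|Y|)}{\sqrt\kappa}\Big\}.
\end{equation}
Suppose that $z$ lies between $Y$ and $\zeta(s)$. Then \eqref{eq:zY} gives first $|Y|\le2|z|+2$, and then $|Y-z|<e_z$ for a suitable $C_1$. This implies (b).
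\end{proof}

We now introduce a deterministic version of the threshold. Let
\[
G(s)=\frac{m_0s+a_{\lfloor Ns\rfloor\wedge N}}{m}\quad(s\ge0),\qquad t^*_\alpha=\max\{s\ge0:G(s)\ge s/\alpha\}.
\]
The function $G$ is nondecreasing and $G(s)\le s\vee1$. So the maximum exists, $t^*_\alpha\le\alpha$, and $G(t^*_\alpha)=t^*_\alpha/\alpha$.

\begin{lemma}\label{lem:stab}
\begin{itemize}
\item[(a)] The functions $\alpha\mapsto\that_\alpha/\alpha$ and $\alpha\mapsto t^*_\alpha/\alpha$ are nondecreasing.
\item[(b)] Suppose that $\eta_t\le\eta$ and $\alpha e^\eta\le1/2$. If $\that_\alpha\ge t$, then $t^*_{\alpha e^\eta}\ge\that_\alpha$. If $t^*_\alpha\ge t$, then $\that_{\alpha e^\eta}\ge t^*_\alpha$.
\end{itemize}
\end{lemma}

\begin{proof}
Both thresholds are nondecreasing in $\alpha$, and the ratios in (a) equal $R(\that_\alpha)/m$ and $G(t^*_\alpha)$. For (b), the definition of $\eta_t$ and the monotonicity of $(a_j)$ give
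\[
G(e^{-\eta}s)\le R(s)/m\le G(e^\eta s),\qquad s\in[t,1].
\]
If $\that_\alpha\ge t$, then $G(e^\eta\that_\alpha)\ge\that_\alpha/\alpha$, so $t^*_{\alpha e^\eta}\ge e^\eta\that_\alpha$. If $t^*_\alpha\ge t$, then $R(e^\eta t^*_\alpha)/m\ge t^*_\alpha/\alpha$, so $\that_{\alpha e^\eta}\ge e^\eta t^*_\alpha$.
\end{proof}

\subsection{Random and deterministic crossing times}\label{sec:cross}

Let $j_1=\lfloor N\min(3t,2/3)\rfloor$ and $I=\{j_0,\dots,j_1\}$. For $j\in I$ we have $\kappa/6\le\sigma_j^2\le3\kappa$.

\begin{proposition}\label{prop:cross}
Let $\kappa\ge\kappa_0$, $z\in\R$ and $W_j=U_j-z\sigma_j$. Let $(D_j)_{j\in I}$ be any deterministic sequence, real-valued except that $D_{j_0}=+\infty$. There is a random set $\cM\subset\R$ with
\[
\E\,\Leb(\cM)\le C\sqrt\kappa
\]
which has the following property. If $X_j$ lies between $D_j$ and $D_j+W_j$ for every $j\in I$, and if $w\notin\cM$, then the indices
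\[
J=\max\{j\in I:X_j\ge w\},\qquad J^*=\max\{j\in I:D_j\ge w\}
\]
satisfy $\ind{W_J\ge0}=\ind{W_{J^*}\ge0}$.
\end{proposition}

\begin{proof}
Re-index $W$, $D$ and $X$ by $i=j_1-j\in\{0,\dots,L\}$, where $L=j_1-j_0$. Then $D_L=+\infty$, and the two indices become the first passage times
\[
i(w)=\min\{i:X_i\ge w\},\qquad i^*(w)=\min\{i:D_i\ge w\}.
\]
Let $\Delta_i=W_i-W_{i-1}$ and $\bar D_i=\max_{l\le i}D_l$. Call $r$ a record if $r=0$ or $D_r>\bar D_{r-1}$. For a record $r<L$, let $r'$ be the next record and $O_r=\max_{r<i\le r'}(W_i-W_r)_+$.

\medskip\noindent\emph{Step 1: the set $\cM$.} Suppose that the two indicators differ at $w$, and write $i^*=i^*(w)$.

If $i(w)<i^*$, then $D_{i(w)}<w\le X_{i(w)}$. Hence $w\le D_{i(w)}+W_{i(w)}$ and $W_{i(w)}>0$, which forces $W_{i^*}<0$. So $w$ belongs to
\[
\cM_1=\{w:\ W_{i^*(w)}<0,\ \text{and } w\le D_l+W_l\text{ for some }l<i^*(w)\}.
\]

If $i(w)>i^*$, then $X_{i^*}<w\le D_{i^*}$. Hence $W_{i^*}<0$, which forces $W_{i(w)}\ge0$. Let $r$ be the last record strictly before $i(w)$. Since $i^*$ is a record, $r\ge i^*$ and $X_r<w\le D_r$. Therefore $D_r+W_r<w\le D_r$. Since $i(w)\le r'$, we also have $W_r\ge-O_r$. So $w$ belongs to
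\[
\cM_2=\bigcup_{r:\ -O_r\le W_r<0}(D_r+W_r,\,D_r],
\]
where $r$ runs over the records smaller than $L$.

We take $\cM=\cM_1\cup\cM_2$. This set is a function of $\xi_1,\dots,\xi_{j_1}$. By Lemma~\ref{lem:app}(d), it suffices to bound $\E\,\Leb(\cM)$ when these variables are i.i.d.\ Bernoulli$(p)$, which we assume from now on.

\medskip\noindent\emph{Step 2: conditioning on the increments.} Write $\Delta_i=\chi_i+\mu_i$, where $\chi_i=\xi_{j_1-i+1}-p$ and $\mu_i$ is deterministic. Then $\sum_i\Var(\chi_i)\le3\kappa$. Since $(\sigma_j)$ is unimodal, $d:=\sum_i|\mu_i|\le C|z|\sqrt\kappa$. Let $M=\max_i|\chi_1+\dots+\chi_i|$ and $\cG=\sigma(\chi_1,\dots,\chi_L)$.

Each $W_i$ equals $-\Gamma_{j_0}$ plus a $\cG$-measurable variable. The variable $\Gamma_{j_0}$ is binomial, independent of $\cG$, and has variance between $\kappa/2$ and $\kappa$.

Let $\Xi$ be the event that $W$ takes both a negative and a nonnegative value. Outside $\Xi$, the set $\cM$ is empty. On $\Xi$, we have $\max_{j\in I}|U_j|\ge|z|\sqrt{\kappa/6}$, so $|U_{j_0}|+2M\ge|z|\sqrt{\kappa/6}$, and thus
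\[
1+z^2\le C\,(1+U_{j_0}^2/\kappa)\,(1+M^2/\kappa).
\]
By Lemma~\ref{lem:app}(c), for every integer $x$,
\[
\P(\Xi,\ \Gamma_{j_0}=x\mid\cG)\le\rho:=\frac{C\,(1+M^2/\kappa)}{(1+z^2)\sqrt\kappa}.
\]
Consequently, for every deterministic $i$ and every $\cG$-measurable $h\ge0$,
\begin{equation}\label{eq:anti}
\P(\Xi,\ -h\le W_i<0\mid\cG)\le\rho\,(1+h)\,\ind{h>0}.
\end{equation}
Applying this at each record, and using $\sum_rO_r\le\sum_i|\Delta_i|$, we get
\begin{equation}\label{eq:M2}
\E[\Leb(\cM_2)\mid\cG]\le\rho\sum_rO_r(1+O_r)\le\rho\Big(\sum_i|\Delta_i|+\sum_rO_r^2\Big).
\end{equation}

\medskip\noindent\emph{Step 3: a queueing bound for $\cM_1$.} For $i<L$, let
\[
Q_i=\max_{l\le i}(\bar D_l+W_l)-\bar D_i-W_i,
\]
and let $Q_L=0$. Then $Q_0=0$. With $P_i=(Q_{i-1}-\Delta_i)_+$, we have the recursion
\[
Q_i=\big(P_i-(\bar D_i-\bar D_{i-1})\big)_+,\qquad 1\le i\le L .
\]
In particular, $Q_i$ is a function of $\Delta_1,\dots,\Delta_i$. Also $0\le Q_i\le2M+d$.

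No $w\le D_0$ belongs to $\cM_1$. Let $w\in(\bar D_{i-1},\bar D_i]$, so that $i^*(w)=i$. If $w\in\cM_1$, then $w\le Q_{i-1}+\bar D_{i-1}+W_{i-1}$, and hence
\[
0<-W_i\le h(w):=\big(P_i-(w-\bar D_{i-1})\big)_+ .
\]
As $w$ runs through this interval, $h(w)$ decreases from $P_i$ to $Q_i$, with slope $-1$ while it is positive. Put $F(x)=x+x^2/2$. Integrating \eqref{eq:anti} over $w$, and using $Q_0=Q_L=0$, gives
\begin{equation}\label{eq:M1}
\begin{split}
\E[\Leb(\cM_1)\mid\cG]&\le\rho\sum_{i=1}^L\big(F(P_i)-F(Q_i)\big)=\rho\sum_{i=1}^L\big(F(P_i)-F(Q_{i-1})\big)\\
&\le\rho\sum_{i=1}^L\Big(|\Delta_i|+\tfrac12\Delta_i^2-Q_{i-1}\Delta_i\Big).
\end{split}
\end{equation}

\medskip\noindent\emph{Step 4: moments.} By \eqref{eq:M2} and \eqref{eq:M1}, $\E\,\Leb(\cM)\le\|\rho\|_2\|H\|_2$, where
\[
H=2\sum_i|\Delta_i|+\frac12\sum_i\Delta_i^2+\Big|\sum_iQ_{i-1}\Delta_i\Big|+\sum_rO_r^2 .
\]
For independent centred variables bounded by $1$ with total variance $v$, Doob's inequality bounds the second and fourth moments of the largest absolute partial sum by $4v$ and $C(v+v^2)$. Hence $\|M\|_4\le C\sqrt\kappa$ and
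\[
\|\rho\|_2\le C(1+z^2)^{-1}\kappa^{-1/2}.
\]
It remains to prove that $\|H\|_2\le C(1+z^2)\kappa$.

The first two terms of $H$ are together at most $C(\sum_i|\chi_i|+d+d^2)$, and $\sum_i|\chi_i|$ has mean at most $6\kappa$ and variance at most $3\kappa$. For the third term, $\sum_iQ_{i-1}\chi_i$ is a sum of martingale differences, so
\[
\Big\|\sum_iQ_{i-1}\Delta_i\Big\|_2\le(\sqrt{3\kappa}+d)\,\|2M+d\|_2\le C(1+z^2)\kappa .
\]
For the last term, $\sum_rO_r^2\le2\sum_rM_r^2+2d^2$, where $M_r$ is the largest absolute partial sum of the $\chi_i$ on $(r,r']$. The records are deterministic, so the $M_r$ are independent. The moment bounds above give $\E\sum_rM_r^2\le12\kappa$ and $\Var(\sum_rM_r^2)\le C\kappa^2$. This completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proofmain}

The conditional bound implies the unconditional one by Jensen's inequality. For $t\in(0,1/2]$, define
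\[
\hat A=\{\alpha:t\le\that_\alpha<2t\},\qquad A=\{\alpha:t\le t^*_\alpha<2t\},
\]
\[
g_\alpha(z)=\P(Z_\alpha\ge z,\ \alpha\in\hat A)-\Phib(z)\,\P(\alpha\in\hat A).
\]
We shall prove that
\begin{equation}\label{eq:block}
\int|g_\alpha(z)|\,\nu(d\alpha)\le C/\sqrt\kappa,\qquad\kappa=\tau t .
\end{equation}
Summing \eqref{eq:block} over the values $t=2^lk/\tau\le1/2$, $l\ge0$, gives the theorem.

\medskip\noindent\emph{Reductions.} By Lemma~\ref{lem:stab}(a), two elements of $\hat A$ have a ratio smaller than $2$, and the same is true of $A$. So both sets have $\nu$-measure at most $\log2$. This proves \eqref{eq:block} when $\kappa<\kappa_0$, and we now assume $\kappa\ge\kappa_0$.

For $z>z_0:=\kappa^{1/4}$, monotonicity in $z$ gives $|g_\alpha(z)|\le|g_\alpha(z_0)|+\Phib(z_0)\P(\alpha\in\hat A)$. A similar bound holds for $z<-z_0$. So we may assume $|z|\le\kappa^{1/4}$. Then $e_z\le2C_1$, and the numbers $z^\pm=z\pm e_z$ satisfy
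\begin{equation}\label{eq:zpm}
|z^\pm|\le2\kappa^{1/4},\qquad|\Phib(z^\pm)-\Phib(z)|\le C/\sqrt\kappa .
\end{equation}

For $t'\in\{t,2t\}$, the sets $\{\alpha:\that_\alpha\ge t'\}$ and $\{\alpha:t^*_\alpha\ge t'\}$ are upper intervals of $(0,1/2]$. By Lemma~\ref{lem:stab}(b), their symmetric difference has $\nu$-measure at most $\eta_t$. So Lemma~\ref{lem:reg}(a) gives
\begin{equation}\label{eq:AA}
\E\,\nu(A\triangle\hat A)\le2\,\E(\eta_t\wedge1)\le C/\sqrt\kappa .
\end{equation}

\medskip\noindent\emph{Use of Proposition~\ref{prop:cross}.} Let $z'\in\{z^-,z^+\}$, $y_j=pj-z'\sigma_j$ and $\lambda=nt/4$. By \eqref{eq:zpm}, $1+y_j\ge\lambda$ for $j\in I$. On $\Omega_t$ we also have $1+\Gamma_j\ge\lambda$ for $j\in I$. Put $D_{j_0}=X_{j_0}=+\infty$ and, for the other $j\in I$,
\[
D_j=\lambda\log\frac{b_j}{1+y_j},\qquad X_j=\lambda\log\frac{b_j}{1+\Gamma_j}.
\]
On $\Omega_t$, the difference $X_j-D_j$ lies between $0$ and $y_j-\Gamma_j=U_j-z'\sigma_j$. So Proposition~\ref{prop:cross} applies with $z'$. Let $\cM^\pm$ be the sets obtained for $z'=z^\pm$, and let $J^\pm_\alpha$ be the deterministic indices $J^*$ at the height $w_\alpha=-\lambda\log\beta_\alpha$.

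Since $\alpha(n+1)\le n$,
\[
\Big|\frac{dw_\alpha}{d\log\alpha}\Big|=\frac{\lambda m}{m+\alpha(n+1)}\ge\lambda q=\frac\kappa4 .
\]
Therefore
\begin{equation}\label{eq:bad}
\int\P(w_\alpha\in\cM^+\cup\cM^-)\,\nu(d\alpha)\le\frac4\kappa\,\E\,\Leb(\cM^+\cup\cM^-)\le\frac C{\sqrt\kappa}.
\end{equation}

Suppose that $\Omega_t$ holds and $\alpha\in\hat A$. Then $j(\that_\alpha)\in I$ by Lemma~\ref{lem:reg}(a). By \eqref{eq:J}, $j(\that_\alpha)$ is the index $J$ of Proposition~\ref{prop:cross} at the height $w_\alpha$. If in addition $w_\alpha\notin\cM^+\cup\cM^-$, then Lemma~\ref{lem:reg}(b) yields
\[
\ind{Y_{J^+_\alpha}\ge z^+}\le\ind{Z_\alpha\ge z}\le\ind{Y_{J^-_\alpha}\ge z^-}.
\]
By Lemma~\ref{lem:app}(a) and \eqref{eq:zpm}, the two outer indicators have expectations within $C/\sqrt\kappa$ of $\Phib(z)$. Hence, for $\alpha\in A$,
\[
|g_\alpha(z)|\le C/\sqrt\kappa+\P(\Omega_t^c)+2\,\P(\alpha\notin\hat A)+\P(w_\alpha\in\cM^+\cup\cM^-).
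\]
For $\alpha\notin A$, we use $|g_\alpha(z)|\le\P(\alpha\in\hat A)$. Integrating, and using $\nu(A)\le\log2$, \eqref{eq:AA} and \eqref{eq:bad}, proves \eqref{eq:block}.\qed

\subsection{Proofs of Corollaries~\ref{cor:most} and~\ref{cor:indep}}\label{sec:proofcor}

Let $l=\lceil k^{1/6}\rceil$, and consider the points $\Phi^{-1}(i/l)$ for $0<i<l$. By Theorem~\ref{th:main} and Markov's inequality, the levels for which $|d_\alpha(\cdot,k)|$ exceeds $1/l$ at one of these points have $\nu$-measure at most $Cl^2/\sqrt k$. At every other level, monotonicity in $z$ gives $\sup_z|d_\alpha(z,k)|\le2/l$. This proves Corollary~\ref{cor:most}.

For Corollary~\ref{cor:indep}, denote the $p$-values by $p_i$. Take $T_i=-p_i$, and draw independent calibration scores uniformly on $(-1,0)$. Assumption~\ref{as} holds, and $p_i^{(n)}\to p_i$ almost surely as $n\to\infty$. For almost every $\alpha$, almost surely no $p_i$ is a positive integer multiple of $\alpha/m$. The two BH sets then coincide for large $n$. When they do, the conformal versions of $K_\alpha$ and $Z_\alpha$ equal the classical ones multiplied by $p$ and $\sqrt p$, where $p=n/(n+m_0)\to1$. Apply Theorem~\ref{th:main} at $(z\sqrt p,\,kp)$ and conclude with Fatou's lemma.\qed

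\subsection{Proof of Theorem~\ref{th:fixed}}\label{sec:prooffixed}

Choose $k\to\infty$ such that $\P(K_\alpha\ge k)\to1$. Let $t=k/\tau$ and $I'=\{j_0,\dots,\lfloor2N/3\rfloor\}$. The inequality in \eqref{eq:J} reads $Y_j\ge\psi_j$, where $\psi_j=(1+pj-\beta_\alpha b_j)/\sigma_j$ is $\cE$-measurable. Redefine $\psi_{j_0}=-\infty$, and let
\[
J=\max\{j\in I':Y_j\ge\psi_j\},\qquad j_z=\max\{j\in I':\psi_j\le z\}.
\]
By Lemma~\ref{lem:reg}(a), $J=j(\that_\alpha)$ with probability tending to one, and
\begin{equation}\label{eq:JR}
J=(1+o_P(1))\,N\alpha R_\alpha/m .
\end{equation}
By Lemma~\ref{lem:reg}(b), it suffices to prove the theorem with $Y_J$ in place of $Z_\alpha$. By Lemma~\ref{lem:app}(a), $Y$ evaluated at any $\cE$-measurable index of $I'$ converges in distribution to $\Nor(0,1)$.

\medskip\noindent\emph{Proof of (i).} If $Y_{j_z}\ge z$, then $J\ge j_z$. If $J>j_z$, then $Y_J\ge\psi_J>z$. Hence
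\begin{equation}\label{eq:dom}
\P(Y_J\ge z)\ge\P(Y_{j_z}\ge z)+\P(J>j_z,\ Y_{j_z}<z).
\end{equation}
The first term on the right tends to $\Phib(z)$.

\medskip\noindent\emph{Sufficiency in (ii).} Let $j^*$ be the point of $I'$ closest to $N\alpha r/m$. It is $\cE$-measurable, and $J/j^*\to1$ in probability by \eqref{eq:JR}. Lemma~\ref{lem:app}(b), applied conditionally on $\cE$, gives $Y_J-Y_{j^*}\to0$ in probability.

\medskip\noindent\emph{Necessity in (ii).} Suppose that $Y_J$ converges to $\Nor(0,1)$. Then the last term of \eqref{eq:dom} tends to zero for each $z$.

Fix $z\in\R$ and $h,x>0$. The event $\{J=j\}$ is determined by $\cE$ and $(\Gamma_i)_{i\ge j}$. So, given $(\cE,J,\Gamma_J)$, the string $(\xi_1,\dots,\xi_J)$ is uniformly shuffled. On the event $\{J>(1+h)j_z,\ |Y_J|\le x\}$, the variable $\Gamma_{j_z}$ is thus conditionally hypergeometric. The conditional mean of $Y_{j_z}$ is $j_zU_J/(J\sigma_{j_z})$, which lies in $[-x,x]$ because $j/\sigma_j$ is increasing. Moreover $|\Gamma_J/J-p|\le x\sqrt{pq/J}=o(pq)$, since $pqJ\ge k/2$. So the conditional variance of $\Gamma_{j_z}$ is eventually at least
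\[
\frac{pq\,j_z}2\Big(1-\frac{j_z}J\Big)\ge\frac{h}{2(1+h)}\,\sigma_{j_z}^2,
\]
which tends to infinity uniformly.

By Lemma~\ref{lem:app}(a), on this event the conditional probability of $\{Y_{j_z}<z\}$ is eventually bounded below by a positive number depending only on $(z,h,x)$. Hence the probability of the event tends to zero. Since $Y_J$ is tight, $\P(J>(1+h)j_z)\to0$.

We also have $\P(J<j_z)\le\P(Y_{j_z}<z)\to\Phi(z)$. Letting $z\to-\infty$ and $h\to0$ slowly enough along the sequence, we get $J/j_z\to1$ in probability. By \eqref{eq:JR}, $r=mj_z/(N\alpha)$ has the required property.\qed

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{sec:proofsharp}

In both parts we take $n=m_0=m/2$, so that $p=q=1/2$ and $\tau=n/2$.

\medskip\noindent\emph{Proof of (i).} Let $n=\lceil16k\rceil$, and put all novelty scores above all null scores. For $\alpha\in[1/4,1/2]$, every novelty is rejected, so $\that_\alpha\ge1/8$ and $K_\alpha\ge k$. Let $v$ be the number of false discoveries. Then $\that_\alpha=\alpha(n+v)/(2n)$, so $Z_\alpha$ is a function of the integer $v$.

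If $Z_\alpha\in[0,1]$, then \eqref{eq:zeta} gives $0\le v/n-\alpha(n+v)/(2n)\le(2n)^{-1/2}$. So $Z_\alpha$ has at most $C\sqrt k$ possible values in $[0,1]$. On an interval of length $l$ containing none of them, $\P(Z_\alpha\ge z)$ is constant, and the integral of $|d_\alpha(z,k)|$ over that interval is at least $cl^2$. The Cauchy--Schwarz inequality gives $\int_0^1|d_\alpha(z,k)|\,dz\ge c/\sqrt k$. Integrate over $\alpha\in[1/4,1/2]$ and exchange the two integrals.

\medskip\noindent\emph{Proof of (ii).} Let $j_-=\lceil N/\log N\rceil$ and $j_+=\lfloor N/\sqrt{\log N}\rfloor$. Then $\max_{j_-\le j\le j_+}Y_j\to\infty$ in probability. Indeed, for i.i.d.\ $\xi_j$ this follows from Donsker's theorem and the law of the iterated logarithm for Brownian motion, because $j_+/j_-\to\infty$. Lemma~\ref{lem:app}(d) transfers it to our setting. Choose $z\to\infty$, with $z\le\log N$, slowly enough that this maximum exceeds $z+1$ with probability tending to one.

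Let $f(j)=(1+pj-z\sigma_j)/\beta_\alpha-1-j$. We have $\alpha/3\le\beta_\alpha\le1/3$. By concavity, $\sigma_{j+1}-\sigma_j\le\sigma_j/j\le j^{-1/2}$. So for large $N$, the function $f$ is positive and nondecreasing on $[j_-,N]$, and $f(j_+)\le m-m_0$. We can therefore choose the model with
\[
a_j=\big\lfloor f\big((j\vee j_-)\wedge j_+\big)\big\rfloor,\qquad j<N .
\]

For $j_-\le j<N$, the inequality in \eqref{eq:J} implies $Y_j\ge z$. For $j_-\le j\le j_+$, it is implied by $Y_j\ge z+1$. Hence, with probability tending to one, $j(\that_\alpha)\ge j_-$, $Y_{j(\that_\alpha)}\ge z$, and
\[
\that_\alpha\ge(1+\Gamma_{j_-})/(n+1)\ge j_-/(2N).
\]
Thus $K_\alpha\to\infty$. Lemma~\ref{lem:reg} with $t=j_-/(2N)$ gives $\P(Z_\alpha\ge x)\to1$ for every fixed $x$.\qed

\subsection{Proof of Theorem~\ref{th:lower}}\label{sec:prooflower}

\emph{The model.} The scores take $n+m$ fixed distinct values. The $B=\lfloor n\theta+m\theta/\alpha\rfloor$ largest values form the upper zone, and the other $B'=n+m-B$ form the lower zone. Draw $N_1$ uniformly among the integers of the window
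\[
[N\theta-2m^{2/3},\ N\theta-m^{2/3}].
\]
Choose uniformly $N_1$ values in the upper zone and $N-N_1$ in the lower zone to be the null scores. The condition on $\theta$ makes this possible for large $m$. Choose uniformly $n$ of the null scores to be the calibration scores. Finally, order the calibration sample and the test sample uniformly at random. Then $\cH_0$ is uniform, and Assumption~\ref{as} holds given $\cH_0$.

Let $\Gamma$, $R_1=B-\Gamma$ and $V_1=N_1-\Gamma$ be the numbers of calibration points, test points and null test points in the upper zone. We have $\Gamma=pN_1+O_P(\sqrt m)$. So, with probability tending to one, $1+\Gamma\le(n+1)\theta$ and $R_1\ge m\theta/\alpha$, which gives $\that_\alpha\ge\theta$. By the law of large numbers, $R(s)/m$ converges uniformly in probability to the piecewise linear function through $(0,0)$, $(\theta,\theta/\alpha)$ and $(1,1)$. This function is smaller than $s/\alpha$ for $s>\theta$. Hence $\that_\alpha\to\theta$, and Theorem~\ref{th:fixed}(ii) gives the equality claimed for BH.

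\medskip\noindent\emph{The law of $V_1$ given the scores.} Given the scores and $V_1$, the null test points form independent uniform subsets of the test points of the two zones. Given the scores alone, and for $\Gamma+v$ in the window, the probability of $\{V_1=v\}$ is proportional to
\[
\frac{\binom{R_1}{v}\binom{m-R_1}{m_0-v}}{\binom{B}{\Gamma+v}\binom{B'}{N-\Gamma-v}}
\ \propto\ \binom{\Gamma+v}{v}\binom{n-\Gamma+m_0-v}{m_0-v}.
\]
Without the window, this is the law of a Binomial$(m_0,\Theta)$ variable with $\Theta\sim\mathrm{Beta}(\Gamma+1,n-\Gamma+1)$. That law is asymptotically Gaussian, with mean $\mu=m_0(\Gamma+1)/(n+2)$ and variance $s_m^2=m_0^2\,\theta(1-\theta)/\tau$, which is of order $m$.

We have $\Gamma+\mu=N_1+O_P(\sqrt m)$, and the window has length $m^{2/3}$. So the restriction to the window removes a mass tending to zero in probability. Thus the conditional law of $(V_1-\mu)/s_m$ given the scores converges to $\Nor(0,1)$ in probability.

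\medskip\noindent\emph{An arbitrary rejection set.} Suppose that $\cR$ omits $l_1$ test points of the upper zone and contains $l_2$ test points of the lower zone. The mean and variance of the hypergeometric law give
\begin{equation}\label{eq:VR}
|\cR\cap\cH_0|=V_1-l_1\frac{V_1}{R_1}+l_2\,\frac{m_0-V_1}{m-R_1}+O_P\big(\sqrt{l_1+l_2}\big).
\end{equation}
The two fractions tend to $\pi\alpha$ and to $\pi(1-\theta)/(1-\theta/\alpha)>\pi\alpha$. The condition on $\FDP(\cR)$ therefore forces $l_2=o_P(m)$. The condition on $|\cR|$ then gives $l_1=o_P(m)$.

Replacing $V_1$ by $\mu$ in the two fractions changes \eqref{eq:VR} by $o_P(\sqrt m)$. So $|\cR\cap\cH_0|$ equals $V_1$, plus a function of the scores, plus $o_P(\sqrt m)$. Since $|\cR|/m\to\theta/\alpha$, the event in the theorem requires $V_1$ to lie within $(x+o_P(1))s_m$ of a function of the scores. By the conditional Gaussian limit, the limit superior of its probability is at most $2\Phi(x)-1$.\qed

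\subsection{Proof of Theorem~\ref{th:bound}}\label{sec:proofbound}

\emph{Proof of (i).} Let $s_\pm=t\vee t^*_{\alpha e^{\pm\eta}}$, which are $\cE$-measurable. On $\{\eta_t\le\eta\}$, Lemma~\ref{lem:stab}(b) gives
\[
t\vee\that_{\alpha e^{-2\eta}}\le s_-\le t\vee\that_\alpha\le s_+\le t\vee\that_{\alpha e^{2\eta}},
\]
and so $\hat c_\alpha\ge c(s_-,s_+)$. The event in (i) is therefore contained in
\[
\{\eta_t>\eta\}\cup\Big\{\sup_{[s_-,s_+]}\zeta>c(s_-,s_+)\Big\}.
\]
Since $\zeta$ is independent of $\cE$, its probability is at most $\delta_0+(\delta-\delta_0)$.

\medskip\noindent\emph{Proof of (ii).} Lemma~\ref{lem:reg}(a) and Markov's inequality give $\eta\le C(k\delta_0)^{-1/2}$ eventually. Hence $\eta\log\tau\le C\delta_0^{1/2}\to0$. The function $f(x)=\log(t\vee\that_{e^x})$ is nondecreasing, and its total variation is at most $\log\tau$. So
\[
\int_{-\infty}^{-2\eta-\log2}\big(f(x+2\eta)-f(x-2\eta)\big)\,dx\le4\eta\log\tau\le C\delta_0^{1/2}.
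\]
Outside a set of levels of $\nu$-measure at most $C\delta_0^{1/4}$, we thus have $\hat c_\alpha=c(s,s')$ with $s\ge t$ and $\log(s'/s)\le\delta_0^{1/4}$.

Along any deterministic sequence of such pairs $(s,s')$, Lemma~\ref{lem:reg}(a), \eqref{eq:zY} and Lemma~\ref{lem:app}(b) give $\sup_{[s,s']}\zeta=Y_{\lceil Ns\rceil}+o_P(1)$. This converges in distribution to $\Nor(0,1)$. So $c(s,s')\to z_\delta$ uniformly over these pairs.\qed

\section{Conclusion}

The assumption that controls the mean of the FDP also determines its fluctuations, except on a small set of levels. Independence, smoothness and concavity serve in earlier limit theorems to guarantee that the chosen level is not exceptional. A vanishing perturbation of the level gives the same guarantee in every model, and two additional runs of BH give a finite-sample bound that remains valid at exceptional levels.

Three limitations remain. We have not computed the constant in Theorem~\ref{th:main}, so Theorem~\ref{th:bound} is the result to use when a numerical guarantee is needed. The standardisation involves $\pi_0$, as it does in \cite{Gazin}, so the bounds are conservative when only an upper bound on $\pi_0$ is known. Finally, we have treated only unweighted $p$-values. Since Proposition~\ref{prop:cross} allows an arbitrary boundary, it is natural to ask whether it has analogues for weighted conformal $p$-values and for the knockoff filter.

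\appendix

\section{A useful lemma}\label{app}

We keep the notation of Section~\ref{sec:path}.

\begin{lemma}\label{lem:app}
\begin{itemize}
\item[(a)] A hypergeometric variable with variance $v>0$, once standardised, is within $C/\sqrt v$ of $\Nor(0,1)$ in Kolmogorov distance. In particular, $\sup_z|\P(Y_j\ge z)-\Phib(z)|\le C/\sigma_j$.
\item[(b)] For $1\le j\le j'\le2N/3$, we have $\E\max_{j\le i\le j'}|Y_i-Y_{j'}|^2\le C(j'/j-1)$.
\item[(c)] If $v=jpq\ge1$, then for every integer $x$,
\[
\P(\mathrm{Bin}(j,p)=x)\le \frac{C}{\sqrt v}\Big(1+\frac{(x-jp)^2}{v}\Big)^{-1}.
\]
\item[(d)] If $\tau\ge3$ and $j\le2N/3$, the law of $(\xi_1,\dots,\xi_j)$ has density at most $C$ with respect to the law of $j$ i.i.d.\ Bernoulli$(p)$ variables.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Every hypergeometric variable has the law of a sum of independent Bernoulli variables \cite{VM}. The first claim is then the classical Berry--Esseen inequality. The second follows because $\Var(U_j)=\sigma_j^2N/(N-1)$.

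(b) Let $\omega_i=i/\sigma_i=\sqrt{i/(pq(1-i/N))}$. Then
\[
Y_i-Y_{j'}=\omega_i\Big(\frac{U_i}i-\frac{U_{j'}}{j'}\Big)+\Big(\frac{\omega_i}{\omega_{j'}}-1\Big)Y_{j'} .
\]
Doob's inequality for the reverse martingale $U_i/i$ gives
\[
\E\max_{j\le i\le j'}\Big|\frac{U_i}i-\frac{U_{j'}}{j'}\Big|^2\le8pq\Big(\frac1j-\frac1{j'}\Big).
\]
We conclude with $\omega_i^2\le3j'/(pq)$, $\E Y_{j'}^2\le2$ and $0\le1-\omega_i/\omega_{j'}\le1\wedge C(j'/j-1)$.

(c) Let $\varphi$ be the characteristic function of a centred Bernoulli$(p)$ variable. On $[-\pi,\pi]$, we have $|\varphi(u)|\le e^{-cpqu^2}$, $|\varphi'(u)|\le pq|u|$ and $|\varphi''(u)|\le pq$. Since $j\ge4$, it follows that $|(\varphi^j)''(u)|\le(v+v^2u^2)e^{-cvu^2}$. Fourier inversion of $\varphi^j$ bounds the probability by $C/\sqrt v$. Fourier inversion of $(\varphi^j)''$ bounds its product with $(x-jp)^2$ by $C\sqrt v$.

(d) The string $\xi$ is an i.i.d.\ Bernoulli$(p)$ string conditioned on having $n$ ones. The density is therefore
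\[
\frac{\P(\mathrm{Bin}(N-j,p)=n-x)}{\P(\mathrm{Bin}(N,p)=n)}\quad\text{at }x=\Gamma_j .
\]
By (c), the numerator is at most $C/\sqrt\tau$. Since $n=Np$ is the mode of $\mathrm{Bin}(N,p)$, Chebyshev's inequality shows that the denominator is at least $c/\sqrt\tau$.
\end{proof}

\end{document}
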